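\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\arsinh}{arsinh}

\begin{document}

\title{Residualised Least Squares and the Unbiased Estimation of Average Partial Effects:\\ A Finite-Sample Stein Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Regressing an outcome on a residualised treatment (R-OLS) is consistent for the average partial effect (APE) when the treatment error matches enough normal moments \citep{schaeper}. This paper asks for which treatment distributions the same regression is exactly unbiased in a sample of size $n$. With a known treatment error, the normal moment conditions force a bias at every $n$ once the outcome may be cubic. We prove that, for $K$ controls in general position and every $n\ge K+2$, exactly one conditional distribution of the treatment makes least squares unbiased for the APE of every outcome function, up to scale and a linear index in the controls. It is a scale mixture of normals, its density decays like $|x|^{-n}$, and its spread grows with the size of the controls. As $n\to\infty$ it converges to the homoscedastic normal distribution of Stein's Lemma. Without controls it is within $O(n^{-2})$ of a Student distribution with $n-1$ degrees of freedom.

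\medskip
\noindent\textbf{Keywords:} \emph{average partial effect, finite-sample bias, residualisation, Stein's Lemma, ordinary least squares, entropy}
\end{abstract}

\section{Introduction}

This paper studies the finite-sample mean of the least squares coefficient on a continuous treatment $X$ when the outcome is $Y=g(X,Z)+\varepsilon$ and $g$ is unknown. The target is the average partial effect $E[\partial_x g(X,Z)]$. \citet{schaeper} takes $X=r(Z)+\nu$, with $\nu$ independent of the confounders $Z$, and lets $g$ be a polynomial of degree $M$ in $X$. He shows that the regression of $Y$ on $\nu$, called R-OLS, identifies the APE if
\begin{equation}\label{eq:moments}
E[\nu]=0,\qquad E[\nu^{p+2}]=(p+1)E[\nu^2]E[\nu^p]\quad\text{for }0\le p\le M-1 .
\end{equation}
This is a statement about a population ratio. The accompanying simulations are discussed in terms of unbiasedness, which raises a question: is there a treatment distribution for which the estimator itself has mean equal to the APE, whatever the outcome function?

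Two lines of work bear on this question. The first interprets the population regression coefficient. It is a weighted average of derivatives \citep{yitzhaki,graham,kolesar}, and the weights are constant for a normal regressor \citep{stein,stoker,hines}. Conditions (\ref{eq:moments}) keep as much normality as a polynomial outcome requires. These results do not account for the random denominator of the estimator.

The second line deals with that denominator. Least squares with random regressors is biased under misspecification, even when the regressors are normal. \citet{derezinski} remove the bias by volume-rescaled sampling. Their observations are dependent, and their target is the population regression coefficient. We keep independent sampling, target the APE, and ask which distributions work. We know of no earlier treatment of this problem.

The answer is that one distribution works and no other does. Fix the sample size $n$ and the distribution of the controls. Up to the two obvious invariances of least squares, there is a unique conditional density $f_n$ of the treatment under which R-OLS is unbiased for the APE of every outcome. No symmetry, smoothness or additive error structure is assumed of the competing densities. The density $f_n$ is never normal. It has just enough moments to handle polynomial outcomes of degree $n-1$, and it is heteroscedastic whenever the controls are unbounded. Normality and independence both return in the limit $n\to\infty$.

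The proof identifies unbiasedness with the first-order condition for maximising the conditional entropy of the treatment minus the expected log length of its residual vector. For two observations and an intercept, this is the functional in the one-dimensional logarithmic Hardy--Littlewood--Sobolev inequality, whose optimisers are the Cauchy densities \citep{carlen,beckner}. That boundary case is the closest mathematical precedent. In our setting all $n$ observations interact through a random projection, and we need to classify all critical points. We borrow two ideas from the study of aggregation--diffusion equations: sliding level sets to prove symmetry \citep{carrillo}, and cutting a density into horizontal layers of equal mass \citep{delgadino}. The latter authors interpolate the heights of the layers linearly, and along that path Shannon entropy has the wrong curvature. We interpolate the widths geometrically, which calls for a convexity inequality for sums of uniform random variables.

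Section \ref{sec:model} gives the assumptions and the main theorem. Section \ref{sec:design} describes $f_n$ and its large-sample limit. Section \ref{sec:weights} explains through finite-sample weights why (\ref{eq:moments}) cannot deliver unbiasedness, and Section \ref{sec:conclusion} concludes. All proofs are in Appendix A.

\section{Model Assumptions and Estimand}\label{sec:model}

The regression controls for $W_i=w(Z_i)\in\mathbb R^K$, where $w$ is a known function and $K\ge0$. Let $P$ be the $n\times n$ orthogonal projection that removes the controls, and write $X=(X_1,\dots,X_n)'$. The R-OLS estimator is
\[
\hat\beta=\frac{\sum_i\hat\nu_iY_i}{\sum_i\hat\nu_i^2}=\sum_{i=1}^n\omega_iY_i,
\qquad \hat\nu=PX,\qquad \omega_i=\frac{\hat\nu_i}{\|\hat\nu\|^2}.
\]
This is the coefficient on $X_i$ in the regression of $Y_i$ on $(X_i,W_i)$. The case of a known $r$ is included: use $X_i-r(Z_i)$ as the treatment and take $K=0$, or take $W_i=1$ if an intercept is fitted.

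\subsection{Assumptions}

\begin{assumption}[Data Generating Process]\label{a:dgp}
The vectors $(Y_i,X_i,Z_i)$, $i=1,\dots,n$, are i.i.d., and $Y_i=g(X_i,Z_i)+\varepsilon_i$ with $E[\varepsilon_i\mid X_i,Z_i]=0$.
\end{assumption}

\begin{assumption}[Controls]\label{a:controls}
The sample size satisfies $n\ge K+2$. If $K\ge1$, then $E\log(1+\|W_1\|)<\infty$ and $E\log|\det(W_1,\dots,W_K)|>-\infty$.
\end{assumption}

The determinant condition is a mild quantitative form of general position. It holds, for example, for an intercept together with covariates that have a bounded joint density and a finite logarithmic moment. The distribution $\mu$ of $Z_i$ is fixed throughout.

\begin{assumption}[Treatment]\label{a:treatment}
$X_i$ has a conditional density $f(x\mid z)$ given $Z_i=z$. Moreover, $E\log(1+|X_1|)<\infty$ and $E\|\hat\nu\|^{-1}<\infty$.
\end{assumption}

The last condition is needed for the question to make sense. It holds exactly when $\hat\beta$ has a mean for an outcome consisting of independent standard normal noise.

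\subsection{Exact Designs}

We call $f$ an \emph{exact design} if it satisfies Assumption \ref{a:treatment} and
\begin{equation}\label{eq:unbiased}
E[\hat\beta]=E[\partial_xg(X_1,Z_1)]
\end{equation}
whenever $Y_i=g(X_i,Z_i)=\phi(X_i)1_D(Z_i)$, with $\phi$ smooth and compactly supported and $D$ measurable. This small class of outcomes is enough to determine the design.

\begin{theorem}[Finite-Sample Stein Lemma]\label{thm:main}
Under Assumptions \ref{a:dgp} and \ref{a:controls} there is a conditional density $f_n$ with the following properties.
\begin{enumerate}
\item[(i)] A design is exact if and only if
\[
X_i=W_i'\gamma+\sigma\nu_i,\qquad \nu_i\mid Z_i\sim f_n(\cdot\mid Z_i),
\]
for some $\gamma\in\mathbb R^K$ and $\sigma>0$.
\item[(ii)] Under an exact design, (\ref{eq:unbiased}) holds for every outcome such that $g(\cdot,z)$ is locally absolutely continuous, $E|\partial_xg(X_1,Z_1)|<\infty$ and $E|\omega_1Y_1|<\infty$.
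\end{enumerate}
\end{theorem}

Integration by parts turns exactness into the equation
\begin{equation}\label{eq:score}
-\partial_x\log f(x\mid z)=n\,E\!\left[\frac{\hat\nu_1}{\|\hat\nu\|^2}\,\middle|\,X_1=x,\ Z_1=z\right].
\end{equation}
In the population version, the right side is $(x-w(z)'\gamma)/\sigma^2$, and the normal density can be read off. In a finite sample, the right side depends on the whole of $f$ through the other $n-1$ observations. We treat (\ref{eq:score}) as the first-order condition of
\begin{equation}\label{eq:F}
\mathcal F(f)=E\log\|\hat\nu\|-h(f),\qquad h(f)=-E\log f(X_1\mid Z_1).
\end{equation}
The proof has three steps. Every solution is symmetric and unimodal about a linear function of the controls. The functional $\mathcal F$ has a minimiser among normal scale mixtures, and this minimiser is a solution. Finally, every symmetric unimodal solution minimises $\mathcal F$, strictly up to scale.

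\begin{remark}[Dummy controls]
Some condition on the controls is needed. Let $W_i$ consist of stratum indicators, and let $z$ lie in a stratum of probability $p$. Then $\omega_1=0$ unless a second observation falls in that stratum, which has probability $\pi_p=1-(1-p)^{n-1}$. Integrating (\ref{eq:score}) as in Lemma \ref{lem:fixed} gives $f(x\mid z)\ge c(1+|x|)^{-n\pi_p}$ for some $c>0$. Hence no exact design exists if $n\pi_p\le1$.
\end{remark}

\subsection{Example: $M=3$}

Let $K=0$ and $Y_i=\nu_i^3$. The APE is $3E[\nu_1^2]$, and $\hat\beta=\sum_i\nu_i^4/\sum_i\nu_i^2$. For standard normal errors the APE is $3$, while
\[
E[\hat\beta]=\frac{3n}{n+2}.
\]
Under $f_n$ the two agree for every $n\ge4$, by Corollary \ref{cor:poly} below. For $n=4$ and $n=5$ the density $f_n$ has no fourth moment, so the population ratio $E[\nu_1Y_1]/E[\nu_1^2]$ is infinite. Exactness therefore does not come from unbiasedness for the population coefficient. The gap between that coefficient and the APE is cancelled by the bias of the estimator, for all outcomes at once.

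\section{Estimation under the Exact Design}\label{sec:design}

\subsection{Fixed Sample Size}

Write $\rho(z)=(1+\|w(z)\|^2)^{1/2}$. Let $\mathcal S$ be the set of conditional densities that are even in $x$, non-increasing in $|x|$, and satisfy $E\big|\log|X_1|\big|<\infty$.

\begin{theorem}[Shape of the Exact Design]\label{thm:shape}
The density $f_n$ in Theorem \ref{thm:main} can be centred so that:
\begin{enumerate}
\item[(i)] $f_n(\cdot\mid z)$ is a scale mixture of centred normal densities and depends on $z$ only through $w(z)$.
\item[(ii)] For a constant $B$ that does not depend on $(x,z)$,
\begin{equation}\label{eq:bounds}
B^{-1}\frac{\rho(z)^{n-1}}{(\rho(z)+|x|)^n}\le f_n(x\mid z)\le B\frac{\rho(z)^{n-1}}{(\rho(z)+|x|)^n},
\end{equation}
and $|x|^nf_n(x\mid z)$ has a finite positive limit as $|x|\to\infty$.
\item[(iii)] $f_n$ and its rescalings are the only minimisers of $\mathcal F$ over $\mathcal S$.
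\end{enumerate}
\end{theorem}

Theorem \ref{thm:shape} bears on the independence assumption of \citet{schaeper} in two ways. With no controls, or only an intercept, exactness \emph{implies} that the error is independent of $Z_i$. With unbounded controls, exactness \emph{excludes} independence, because the height of the conditional density is of order $1/\rho(z)$. Units with extreme controls must receive more treatment variation.

\begin{corollary}[Polynomial Outcomes]\label{cor:poly}
Let $g(x,z)=\sum_{m=0}^Mx^mg_m(z)$ with $M\le n-1$. Suppose that $E[\rho(Z_1)^{m-1}|g_m(Z_1)|]<\infty$ for each $m$, and that $E[|\varepsilon_1|\mid X_1,Z_1]$ is bounded. Then R-OLS is unbiased for the APE under every exact design.
\end{corollary}

The degree cannot be raised, since by (\ref{eq:bounds}) the derivative of $x^n$ is not integrable.

\subsection{Growing Sample Size}

Let $Q$ be the residual sum of squares from regressing $X_j$ on $W_j$ using observations $j=2,\dots,n$. For $n\ge K+4$ we fix the scale of $f_n$ by $nE[1/Q]=1$.

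\begin{theorem}[Normal and Student Approximations]\label{thm:limit}
\leavevmode
\begin{enumerate}
\item[(i)] Fix $\mu$ and $w$, and let $\varphi$ be the standard normal density. Then
\[
E\int|f_n(x\mid Z_1)-\varphi(x)|\,dx\to0\quad\text{as }n\to\infty .
\]
\item[(ii)] If $K=0$ and $n\ge9$, then for all $x>0$
\[
\frac{x}{1+x^2/(n-8)}\le-\frac{f_n'(x)}{f_n(x)}\le\frac{x}{1+x^2/n}.
\]
The total variation distance between $f_n$ and the density $t_n\propto(1+x^2/n)^{-n/2}$ is $O(n^{-2})$.
\end{enumerate}
\end{theorem}

The density $t_n$ is a rescaled Student density with $n-1$ degrees of freedom. Its distance from the normal is of order $n^{-1}$, so it captures the leading correction to Stein's Lemma. We have no closed form for $f_n$, but an experimenter who randomises treatment intensity can easily draw from $t_n$.

\section{Finite-Sample Weights}\label{sec:weights}

Let $K=0$ and let $\nu_i=X_i-r(Z_i)$ be observed and independent of $Z_i$. Expand a polynomial outcome as $\sum_m\nu_i^mc_m(Z_i)$. Term $m$ contributes $mE[\nu_1^{m-1}]E[c_m(Z_1)]$ to the APE. For odd $m$, this contribution enters $E[\hat\beta]$ and the population ratio with the respective weights
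\[
\lambda_{m,n}=\frac{nE\big[\nu_1^{m+1}/\sum_i\nu_i^2\big]}{mE[\nu_1^{m-1}]},
\qquad
\lambda_{m,\infty}=\frac{E[\nu_1^{m+1}]}{mE[\nu_1^2]E[\nu_1^{m-1}]}.
\]
For centred errors the second expression is the weight in Lemma 3 of \citet{schaeper}, with $p=m-1$.

\begin{lemma}[Shrinkage of the Weights]\label{lem:weights}
Let $n\ge2$, let $m\ge3$ be odd, and let $\nu_1$ have a density with $E[\nu_1^{m+1}]<\infty$. Then $\lambda_{m,n}<\lambda_{m,\infty}$. For centred normal errors, $\lambda_{m,n}=n/(n+m-1)$.
\end{lemma}

For $M\ge3$, conditions (\ref{eq:moments}) set $\lambda_{3,\infty}=1$. Every continuous error that satisfies them therefore gives a downward bias for the outcome $(X_i-r(Z_i))^3$, at every sample size. The exact design has population weights above one, by just the amount that makes $\lambda_{m,n}=1$ for all odd $m$ with $3\le m\le n-1$.

\section{Conclusion}\label{sec:conclusion}

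Stein's characterisation of the normal distribution has a counterpart at each sample size. Given controls in general position, a single treatment distribution makes least squares unbiased for all average partial effects, and it has polynomial tails. The result concerns the mean of the least squares estimator. It says nothing about mean squared error, or about residuals obtained by machine learning. Two questions remain open: the precise condition for existence with discrete controls, and uniqueness when several treatment coefficients must be unbiased together.

\section*{Appendix A. Proofs}

Assumption \ref{a:controls} is in force throughout. Statements about $z$ hold for $\mu$-almost every $z$, and $\log^-t=\max\{0,-\log t\}$. The variables $U_i$ are independent and uniform on $[-1,1]$.

\subsection*{The fixed-point equation}

Any $K$ of the $W_i$ are almost surely linearly independent. Let $A=\sum_{j\ge2}W_jW_j'$. Let $\hat\gamma$ and $Q$ be the coefficient vector and the residual sum of squares from regressing $X_j$ on $W_j$ for $j\ge2$. The updating formula for least squares gives $P_{11}=(1+W_1'A^{-1}W_1)^{-1}$ and
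\begin{equation}\label{eq:loo}
\|PX\|^2=Q+P_{11}(X_1-W_1'\hat\gamma)^2=P_{11}|X_1-\zeta|^2,
\qquad \zeta=W_1'\hat\gamma+\mathrm i\sqrt{Q/P_{11}}\in\mathbb C .
\end{equation}
If $K=0$, all terms involving $A$ or $W_1$ are zero. Given $Z_1$, the variable $\zeta$ is independent of $X_1$. Also $\omega_1=\partial_{X_1}\log|X_1-\zeta|$, so $|\omega_1|\le|X_1-\zeta|^{-1}$.

For $K\ge1$ we have $\|A^{-1}\|\le(\tr A)^{K-1}/\det A$ and $\det A\ge\det(W_2,\dots,W_{K+1})^2$. Hence $\log(1+\tr A)$, $\log(1+\|A^{-1}\|)$ and $\log P_{11}$ are integrable.

Since $n-1>K$, there is a unit vector $(a_2,\dots,a_n)$, depending only on the $Z_j$, with $\sum_{j\ge2}a_jW_j=0$. Then $Q^{1/2}\ge|\sum_{j\ge2}a_jX_j|$. If $J$ is the index of the largest $|a_j|$, it follows that
\begin{equation}\label{eq:Q}
Q^{1/2}\ge n^{-1/2}|X_J-c|,
\end{equation}
where $J$ depends only on the $Z_j$, and $c$ does not involve $X_J$. In particular $Q>0$ almost surely.

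Call a conditional density $f$ \emph{regular} if $E\log(1+|X_1|)<\infty$ and $E\log^-Q<\infty$. For regular $f$ define
\[
V_f(x,z)=nE\big[\log|x-\zeta|\,\big|\,Z_1=z\big],
\qquad
\Gamma f(x\mid z)=\frac{e^{-V_f(x,z)}}{\int e^{-V_f(y,z)}\,dy}.
\]
A \emph{fixed point} is a regular $f$ with $f=\Gamma f$. Replacing $X_i$ by $W_i'\gamma+\sigma X_i$, with $\sigma>0$, replaces $Q$ by $\sigma^2Q$ and $\zeta$ by $W_1'\gamma+\sigma\zeta$. This transformation therefore maps fixed points to fixed points.

\begin{lemma}[The Map $\Gamma$]\label{lem:potential}
Let $f$ be regular. Then $\Gamma f$ is well defined and has the properties in Theorem \ref{thm:shape}(ii). The function $V_f(\cdot,z)$ is locally absolutely continuous, with derivative
\[
v_f(x,z)=nE[\partial_x\log|x-\zeta|\mid Z_1=z].
\]
If $f$ is a fixed point, there is a constant $B'$ such that
\begin{equation}\label{eq:omega}
E\big[(\rho(Z_1)+|X_1|)^j|\omega_1|\,\big|\,Z_1\big]\le B'\rho(Z_1)^{j-1}\qquad\text{for }0\le j\le n-1 .
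\end{equation}
\end{lemma}

\begin{proof}
Put
\[
\underline s=\min\Big\{1,\Big(\frac{Q}{1+\tr A}\Big)^{1/2}\Big\},\qquad
\bar s=\max\Big\{1,\Big(2(1+\|A^{-1}\|)\sum_{j\ge2}X_j^2\Big)^{1/2}\Big\}.
\]
These variables do not involve the first observation, and their logarithms are integrable. With $\rho=\rho(Z_1)$ we have $\operatorname{Im}\zeta\ge\underline s\rho$ and $|\zeta|\le\bar s\rho$. Using $\rho+|x|\le(1+\bar s)\rho+|x-\zeta|$ and $\rho\le|x-\zeta|/\underline s$, we obtain
\[
\frac{\underline s}{3\bar s}\le\frac{|x-\zeta|}{\rho+|x|}\le\bar s .
\]
Thus $V_f(x,z)-n\log(\rho(z)+|x|)$ is bounded uniformly in $(x,z)$. By dominated convergence it tends to zero as $|x|\to\infty$. Normalising gives the claims about $\Gamma f$.

Next,
\begin{equation}\label{eq:int}
\int\frac{\rho\,dx}{(\rho+|x|)\,|x-\zeta|}\le2\arsinh(1/\underline s)+2 .
\end{equation}
The first term bounds the integral over $|x-\operatorname{Re}\zeta|\le\rho$, and the second bounds the rest by Cauchy--Schwarz. The right side is integrable, so Fubini's theorem gives the formula for the derivative. Finally, if $f=\Gamma f$ and $j\le n-1$, then $(\rho+|x|)^jf(x\mid Z_1)\le B\rho^j/(\rho+|x|)$. Together with (\ref{eq:int}) this gives (\ref{eq:omega}).
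\end{proof}

\begin{lemma}[Exact Designs are Fixed Points]\label{lem:fixed}
A conditional density is an exact design if and only if it is a fixed point. Every fixed point has the property in Theorem \ref{thm:main}(ii).
\end{lemma}

\begin{proof}
Let $f$ be exact. Since $|\omega_1|\le\|\hat\nu\|^{-1}$, the product $v_ff$ is defined and integrable with respect to $dx\otimes\mu$. Exactness reads
\[
E[\phi(X_1)v_f(X_1,Z_1)1_D(Z_1)]=E[\phi'(X_1)1_D(Z_1)].
\]
Letting $\phi$ range over a countable dense set shows that $\partial_xf=-v_ff$ in the sense of distributions. So $f(\cdot\mid z)$ has an absolutely continuous version, and $E\sup_xf(x\mid Z_1)\le E|v_f(X_1,Z_1)|<\infty$. By (\ref{eq:Q}),
\[
\Pr(Q^{1/2}\le t)\le2tn^{3/2}E\sup_xf(x\mid Z_1),
\]
so $f$ is regular. By Lemma \ref{lem:potential}, $fe^{V_f}$ is locally absolutely continuous in $x$, with derivative zero. Hence $f=\Gamma f$.

Conversely, let $f$ be a fixed point. Then $E\|\hat\nu\|^{-1}=E\|\omega\|\le nE|\omega_1|<\infty$ by (\ref{eq:omega}), so Assumption \ref{a:treatment} holds. Take an outcome as in Theorem \ref{thm:main}(ii). Conditioning on all treatments and confounders gives $E|\omega_1g(X_1,Z_1)|<\infty$ and
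\[
E[\hat\beta]=E[v_f(X_1,Z_1)g(X_1,Z_1)].
\]
The derivative $\partial_x(gf)=(\partial_xg-v_fg)f$ is integrable in $x$, so $gf$ has limits at $\pm\infty$. If one limit were non-zero, integrability of $v_fgf$ would make $v_f$ integrable near that end. This contradicts $V_f\to\infty$. Hence $\int(\partial_xg-v_fg)f\,dx=0$, which gives (\ref{eq:unbiased}).
\end{proof}

\subsection*{Symmetry}

\begin{lemma}[Symmetry of Fixed Points]\label{lem:symmetry}
If $f$ is a fixed point, then for some $\gamma\in\mathbb R^K$ the conditional density of $X_1-W_1'\gamma$ is a fixed point in $\mathcal S$.
\end{lemma}

\begin{proof}
Take independent uniform variables $\Theta_i$ on $(0,1)$, and put $\tau_i=\Theta_if(X_i\mid Z_i)$. Let $(C_i-R_i,C_i+R_i)$ be the connected component of the bounded open set $\{x:f(x\mid Z_i)>\tau_i\}$ that contains $X_i$. Given $Z_i$, the pair $(X_i,\tau_i)$ is uniform under the graph of $f(\cdot\mid Z_i)$. Therefore $X_i=C_i+R_iU_i$, where the $U_i$ are independent of $\mathcal H=\sigma(Z_i,\tau_i,C_i,R_i:i\le n)$.

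The density equals $\tau_1$ at both ends of the component. This has two consequences. First,
\[
E[v_f(X_1,Z_1)\mid\mathcal H]=\frac{V_f(C_1+R_1,Z_1)-V_f(C_1-R_1,Z_1)}{2R_1}=0 .
\]
Second, the bounds (\ref{eq:bounds}) give $|C_1|\le(B^2/\Theta_1)^{1/n}(\rho(Z_1)+|X_1|)$. Since $n\ge2$, (\ref{eq:omega}) shows that $E|C_1\omega_1|<\infty$. Hence
\begin{equation}\label{eq:slide}
E\left[\frac{(PC)'PX}{\|PX\|^2}\right]=nE[C_1\omega_1]=E[C_1v_f(X_1,Z_1)]=0 .
\end{equation}

Now condition on $\mathcal H$, suppose that $PC\ne0$, and write $\Xi=P(R_1U_1,\dots,R_nU_n)'$. For $\lambda>0$ let
\[
q_\lambda(t)=E\big[e^{-\lambda\|tPC+\Xi\|^2}\,\big|\,\mathcal H\big].
\]
This function is positive, even and real analytic, and it vanishes at infinity. It is log-concave, because marginals of log-concave functions are log-concave \citep{prekopa}. So $q_\lambda'(1)\le0$. Equality would make $q_\lambda$ constant on $[0,1]$, and hence everywhere. Thus $q_\lambda'(1)<0$. Since $E[\|PX\|^{-1}\mid\mathcal H]<\infty$, Fubini's theorem gives
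\[
E\left[\frac{(PC)'PX}{\|PX\|^2}\,\middle|\,\mathcal H\right]=-\int_0^\infty\frac{q_\lambda'(1)}{2\lambda}\,d\lambda>0 .
\]
By (\ref{eq:slide}), $PC=0$ almost surely.

If $K=0$, this says $C_1=0$. Otherwise $C_1=W_1'\tilde\gamma$, where $\tilde\gamma$ solves $C_j=W_j'\tilde\gamma$ for $j=2,\dots,K+1$. The vector $\tilde\gamma$ is independent of $(C_1,W_1)$, so $C_1=W_1'\gamma$ almost surely for some constant $\gamma$. Then $X_1-W_1'\gamma=R_1U_1$ has an even conditional density that is non-increasing in $|x|$. This density is a fixed point, and (\ref{eq:bounds}) gives the logarithmic moment required in $\mathcal S$.
\end{proof}

\subsection*{Existence}

\begin{lemma}[Existence of a Fixed Point]\label{lem:existence}
Every $f\in\mathcal S$ is regular, and both terms of $\mathcal F(f)$ are finite. There is a fixed point in $\mathcal S$ whose conditional densities are scale mixtures of centred normals.
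\end{lemma}

\begin{proof}
\emph{Step 1: bounds on $\mathcal S$.} Let $f\in\mathcal S$ and $\ell_i=\log|X_i|$. The conditional density of $\ell_1$ is $p(y\mid z)=2e^yf(e^y\mid z)$, and unimodality gives $p\le1$. For a constant $c$ and $t\le1/2$, the event $|X_1-c|\le t|X_1|$ confines $\ell_1$ to an interval of length $\log\frac{1+t}{1-t}\le3t$. Hence
\begin{equation}\label{eq:small}
\Pr\big(|X_1-c|\le t|X_1|\,\big|\,Z_1\big)\le3t\qquad\text{for all }t>0 .
\end{equation}
With (\ref{eq:Q}), this shows that $f$ is regular.

By (\ref{eq:loo}) and (\ref{eq:small}), $\log^-(\|PX\|/|X_i|)$ is at most $-\frac12\log P_{ii}$ plus a variable whose tail is bounded by $3e^{-t}$. The law of $P_{ii}$ does not depend on $f$. So $N=\sum_i\log^-(\|PX\|/|X_i|)$ is uniformly integrable as $f$ ranges over $\mathcal S$. With $\bar\ell=n^{-1}\sum_i\ell_i$,
\begin{equation}\label{eq:Psi}
\Psi:=\log\|PX\|-\bar\ell\ \ge\ \max_i\ell_i-\bar\ell-N\ \ge\ -N .
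\end{equation}
Since also $\|PX\|\le\|X\|$, the variable $\log\|PX\|$ is integrable.

Let $h_\ell=-E\log p(\ell_1\mid Z_1)$. Comparing $p$ with the standard Cauchy density $q$ gives
\[
0\le h_\ell\le-E\log q(\ell_1)\le\log\pi+2\log(1+E|\ell_1|).
\]
Thus $h(f)=h_\ell+E\ell_1+\log2$ is finite, and $\mathcal F(f)=E\Psi-h_\ell-\log2$.

The functional $\mathcal F$ is scale invariant, so we may assume that $\ell_1$ has median zero. Then $E[\max_i\ell_i-\bar\ell]\ge\frac12E|\ell_1-\ell_2|\ge\frac12E|\ell_1|$. For a constant $c_0$ that does not depend on $f$, we obtain
\begin{equation}\label{eq:coercive}
\mathcal F(f)\ge\tfrac12E|\ell_1|-2\log(1+E|\ell_1|)-c_0 .
\end{equation}

\emph{Step 2: a minimiser.} Let $\mathcal G\subset\mathcal S$ consist of those $f$ for which $f(\cdot\mid z)$ is a scale mixture of centred normals. Take a minimising sequence for $\mathcal F$ in $\mathcal G$, with $\ell_1$ of median zero. By (\ref{eq:coercive}), $E|\ell_1|$ is bounded along the sequence. The densities $p_k$ are therefore tight and bounded by one. By the Dunford--Pettis theorem, a subsequence converges weakly in $L^1(dy\otimes\mu)$ to a conditional density $p$ with $E|\ell_1|<\infty$.

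The conditional densities that are normal scale mixtures form a convex set. This set is closed in $L^1$, because tightness of $\log\sigma+\log|G|$, with $G$ standard normal, implies tightness of $\log\sigma$. It is therefore weakly closed, and $p$ corresponds to some $f\in\mathcal G$.

The products $p_k^{\otimes n}$ are bounded and tight and converge on product sets, so they converge weakly to $p^{\otimes n}$. Expectations of bounded measurable functions of the sample therefore converge. By (\ref{eq:Psi}) and the uniform integrability of $N$, the term $E\Psi$ is lower semicontinuous along the subsequence. So is
\[
-h_\ell=E\log\frac{p(\ell_1\mid Z_1)}{q(\ell_1)}+E\log q(\ell_1),
\]
because relative entropy is weakly lower semicontinuous and $\log q(\ell_1)$ is uniformly integrable. Hence $f$ minimises $\mathcal F$ over $\mathcal G$.

\emph{Step 3: $\Gamma f\in\mathcal G$.} Condition on the $Z_i$ and on the normal scales of $X_2,\dots,X_n$. A Gaussian integral shows that the conditional mean of $\exp(-\lambda\|P(x,X_2,\dots,X_n)'\|^2)$ has the form $b_\lambda e^{-c_\lambda x^2}$, with $b_\lambda,c_\lambda\ge0$. The identity $\log(a/b)=\int_0^\infty(e^{-\lambda b}-e^{-\lambda a})\,d\lambda/\lambda$ then gives
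\[
V_f(x,z)-V_f(0,z)=\frac n2E\left[\int_0^\infty b_\lambda\big(1-e^{-c_\lambda x^2}\big)\frac{d\lambda}{\lambda}\,\middle|\,Z_1=z\right].
\]
This is a Bernstein function of $x^2$. If $\psi$ is a Bernstein function, then $e^{-\psi}$ is the Laplace transform of a positive measure on $[0,\infty)$ \citep{schilling}. Here that measure has no atom at zero, since $e^{-V_f}$ is integrable. So $\Gamma f$ is a normal scale mixture, and it lies in $\mathcal G$ by Lemma \ref{lem:potential}.

\emph{Step 4: the first-order condition.} Let $f^*=\Gamma f$ and $f_t=(1-t)f+tf^*\in\mathcal G$. Under $f_t$, the term $E\log\|PX\|$ is a polynomial in $t$. Its coefficients are finite because $\log\|PX\|$ is integrable under $f_{1/2}$. By (\ref{eq:loo}), its derivative at zero is
\[
E_{f^*}V_f-E_fV_f=h(f^*)-h(f)-\mathrm{KL},\qquad \mathrm{KL}=E_f\log(f/f^*).
\]
Concavity of entropy gives $h(f_t)\ge h(f)+t\{h(f^*)-h(f)\}$. Therefore $\mathcal F(f_t)\le\mathcal F(f)-t\,\mathrm{KL}+O(t^2)$. Minimality forces $\mathrm{KL}=0$, that is, $f=\Gamma f$.
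\end{proof}

\subsection*{Uniqueness}

The next lemma supplies the convexity we need. \citet{kalarickal} prove a related statement for moments of Rademacher sums. Convexity without strictness can also be deduced from the logarithmic Brunn--Minkowski inequality \citep{saroglou,openai}. We need strictness and give a direct proof. The passage from uniform variables to the sphere is standard \citep{konig}.

\begin{lemma}[Convexity of Logarithmic Moments]\label{lem:convex}
Let $P$ be a fixed orthogonal projection with positive diagonal. Then
\[
\Phi(u)=E\log\big\|P(e^{u_1}U_1,\dots,e^{u_n}U_n)'\big\|
\]
is finite and convex on $\mathbb R^n$. It is strictly convex in every direction $\delta$ whose coordinates are not all equal.
\end{lemma}

\begin{proof}
Let $G$ be standard normal in $\mathbb R^n$ and $a=PG$. All $a_i$ are almost surely non-zero, and $\log\|Py\|=E\log|a'y|+\text{constant}$. Let $\xi_i$ be independent and uniform on the unit sphere of $\mathbb R^3$. A coordinate of $\xi_i$ is uniform on $[-1,1]$. By rotation invariance, $\sum_ib_iU_i$ is distributed as $|\sum_ib_i\xi_i|$ times an independent uniform variable. So
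\[
E\log\Big|\sum_ib_iU_i\Big|=E\log\Big|\sum_ib_i\xi_i\Big|-1 .
\]
The left side lies between $\log|b_1|-1$ and $\log\sum_i|b_i|$, so all these averages are finite. It is enough to prove, for non-zero $b_i$, the convexity claims for
\[
t\mapsto E\log|S(t)|,\qquad S(t)=\sum_ib_ie^{t\delta_i}\xi_i .
\]

For $0<\eta\le1$ let $F(y)=\frac12\log(\eta+|y|^2)$ and $\phi_\eta(t)=EF(S(t))$. Write $H$ for the Hessian of $F$ at $S$, and use dots for derivatives in $t$. Then
\[
\ddot\phi_\eta=E\big[\nabla F(S)\cdot\ddot S+H(\dot S,\dot S)\big].
\]
Let $J_ky=e_k\times y$ for $k=1,2,3$. Rotating each $\xi_i$ by $\exp(\theta\delta_iJ_k)$ does not change the law of $S$. Differentiating twice at $\theta=0$ gives
\[
0=E\big[\nabla F(S)\cdot J_k^2\ddot S+H(J_k\dot S,J_k\dot S)\big].
\]
We sum over $k$, using $\sum_kJ_k^2=-2I$ and $\sum_k(J_ky)(J_ky)'=|y|^2I-yy'$. This yields
\[
2E[\nabla F(S)\cdot\ddot S]=E\big[|\dot S|^2\tr H-H(\dot S,\dot S)\big].
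\]
Since $H=I/(\eta+|S|^2)-2SS'/(\eta+|S|^2)^2$, we obtain
\[
\ddot\phi_\eta=\tfrac12E\big[|\dot S|^2\tr H+H(\dot S,\dot S)\big]
=E\left[\frac{2\eta|\dot S|^2+|S\times\dot S|^2}{(\eta+|S|^2)^2}\right]
\ge E\left[\frac{|S\times\dot S|^2}{(1+|S|^2)^2}\right].
\]
The last expression is non-negative, continuous in $t$, and free of $\eta$. Moreover,
\[
S\times\dot S=\sum_{i<j}(\delta_j-\delta_i)b_ib_je^{t(\delta_i+\delta_j)}\,\xi_i\times\xi_j ,
\]
and the terms are orthogonal in $L^2$. The lower bound is therefore positive unless all $\delta_i$ are equal. Letting $\eta\downarrow0$ completes the proof.
\end{proof}

\begin{lemma}[Fixed Points are Strict Minimisers]\label{lem:unique}
Let $f_0\in\mathcal S$ be a fixed point and let $f_1\in\mathcal S$. Then $\mathcal F(f_1)\ge\mathcal F(f_0)$, with equality only if $f_1$ is a rescaling of $f_0$.
\end{lemma}

\begin{proof}
By Khinchine's representation, a symmetric unimodal variable is a uniform variable times an independent positive radius. Using the quantile function of the radius, write
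\[
f_k(x\mid z)=\int_0^1\frac{1\{|x|<R_k(s,z)\}}{2R_k(s,z)}\,ds,\qquad k=0,1,
\]
with $R_k$ non-increasing in $s$. Thus $X_i=R_k(s_i,Z_i)U_i$ under $f_k$, with $s_i$ independent and uniform on $(0,1)$. Put $u_k=\log R_k$ and $\delta=u_1-u_0$. These functions are integrable because $f_k\in\mathcal S$. With $V=V_{f_0}$ and $R_0=R_0(s,z)$, define
\[
\alpha(s,z)=V(R_0,z)-\frac1{2R_0}\int_{-R_0}^{R_0}V(x,z)\,dx .
\]
We bound the two terms of $\mathcal F(f_1)-\mathcal F(f_0)$ from below by $E[\alpha\delta]$ and $-E[\alpha\delta]$.

\emph{The residual term.} Condition on all $(s_i,Z_i)$, and let $\Phi$ be as in Lemma \ref{lem:convex}. Put $\Lambda(x)=E\log\|P(x,e^{y_2}U_2,\dots,e^{y_n}U_n)'\|$. This function is even, and it is continuous by (\ref{eq:loo}) and (\ref{eq:Q}). With $R=e^{y_1}$ we have $\Phi(y)=(2R)^{-1}\int_{-R}^R\Lambda$, so
\[
\partial_1\Phi(y)=\Lambda(R)-\frac1{2R}\int_{-R}^R\Lambda(x)\,dx .
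\]
The same holds in each coordinate, so the convex function $\Phi$ is differentiable.

By (\ref{eq:loo}), $\Phi(y)\ge y_j+\frac12\log P_{jj}-1$ for every $j$. So $\Phi$ stays bounded below when a single coordinate tends to $-\infty$. It also stays bounded above, since $\Phi(y)\le\log\sum_je^{y_j}$, and convexity then gives $\partial_i\Phi\ge0$. Scaling gives $\sum_i\partial_i\Phi=1$. Hence $0\le\partial_i\Phi\le1$.

Let $y^k=(u_k(s_i,Z_i))_{i\le n}$. Averaging over observations $2,\dots,n$ gives $nE[\partial_1\Phi(y^0)\mid s_1,Z_1]=\alpha(s_1,Z_1)$. In particular $0\le\alpha\le n$. By Lemma \ref{lem:convex},
\begin{equation}\label{eq:resid}
E_{f_1}\log\|PX\|-E_{f_0}\log\|PX\|=E[\Phi(y^1)-\Phi(y^0)]\ge E[\alpha\delta].
\end{equation}
Equality requires $\delta(s_1,Z_1)=\dots=\delta(s_n,Z_n)$ almost surely. By independence, $\delta$ is then constant.

\emph{The entropy term.} Fix $z$ and omit it. Let $H_k(s)=\int_0^s\{2R_k(r)\}^{-1}dr$ be the height reached by the lowest layers of total mass $s$. For almost every $s$, the set $\{f_k>H_k(s)\}$ is the interval of radius $R_k(s)$. The substitution $t=H_k(s)$ therefore gives
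\[
\int\!\int_0^{f_k(x)}\psi(t)\,dt\,dx=\int_0^1\psi(H_k(s))\,ds
\]
for non-negative $\psi$, and hence for signed $\psi$ whose positive part gives a finite integral. Take $\psi(t)=1+\log t$, which is allowed because $\log H_k\le|u_k|$. This gives
\[
\int f_k\log f_k\,dx=1+\int_0^1\log H_k(s)\,ds .
\]
Next take $k=0$ and $\psi(t)=1\{t>H_0(r)\}/t$. Since $f_0\propto e^{-V}$ is continuous, $H_0(r)=f_0(R_0(r))$ for almost every $r$. Thus
\begin{equation}\label{eq:alpha}
\int_r^1\frac{ds}{H_0(s)}=\int_{-R_0(r)}^{R_0(r)}\log\frac{f_0(x)}{f_0(R_0(r))}\,dx=2R_0(r)\,\alpha(r).
\end{equation}
By Jensen's inequality,
\[
\log\frac{H_1(s)}{H_0(s)}=\log\int_0^s\frac{e^{-\delta(r)}\,dr}{2R_0(r)H_0(s)}\ge-\int_0^s\frac{\delta(r)\,dr}{2R_0(r)H_0(s)} .
\]
Integrate over $s$ and $z$ and use (\ref{eq:alpha}). Fubini's theorem applies because $\alpha$ is bounded. The result is $h(f_0)-h(f_1)\ge-E[\alpha\delta]$. Adding (\ref{eq:resid}) proves the lemma.
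\end{proof}

\subsection*{Proofs of the results in the main text}

\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:shape}]
Let $f_n$ be the fixed point from Lemma \ref{lem:existence}. Its shifts by $W_i'\gamma$ and its rescalings are fixed points, so they are exact by Lemma \ref{lem:fixed}.

Conversely, an exact design is a fixed point. By Lemma \ref{lem:symmetry}, a shift turns it into a fixed point $f\in\mathcal S$. Applying Lemma \ref{lem:unique} in both directions gives $\mathcal F(f)=\mathcal F(f_n)$, so $f$ is a rescaling of $f_n$. This proves Theorem \ref{thm:main}(i). Part (ii) is contained in Lemma \ref{lem:fixed}.

Theorem \ref{thm:shape}(i) follows from Lemma \ref{lem:existence} and the fact that $V_f$ depends on $z$ only through $w(z)$. Parts (ii) and (iii) follow from Lemmas \ref{lem:potential} and \ref{lem:unique}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:poly}]
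Inequality (\ref{eq:omega}) gives $E|\omega_1Y_1|<\infty$. For $1\le m\le n-1$, the bounds (\ref{eq:bounds}), which hold for every fixed point, show that $E[|X_1|^{m-1}\mid Z_1]$ is at most a constant times $\rho(Z_1)^{m-1}$. So $E|\partial_xg|<\infty$, and Theorem \ref{thm:main}(ii) applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
Put $d=n-1-K$. Given the $Z_j$, we have $Q=\|O(X_2,\dots,X_n)'\|^2$ for a matrix $O$ with $d$ orthonormal rows. By the Cauchy--Binet formula, some $d\times d$ minor of $O$ has absolute value at least $n^{-K/2}$. Condition also on the $K$ treatments outside that minor. If all conditional densities are at most $\bar f$, and since the unit ball of $\mathbb R^d$ has volume at most $(2\pi e/d)^{d/2}$, we get
\begin{equation}\label{eq:ball}
\Pr(Q\le t)\le n^{K/2}\big(2\pi e\bar f^{\,2}t/d\big)^{d/2}.
\end{equation}
So $E[1/Q]<\infty$ for $d\ge3$, and the normalisation is possible.

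We have $|\partial_x^2\log|x-\zeta||\le|x-\zeta|^{-2}\le1/Q$. Hence $V=V_{f_n}$ is twice differentiable in $x$, with $\partial_x^2V\le1$. As $V$ is even, $f_n/\varphi$ is non-decreasing in $|x|$. It follows that $f_n\le\varphi(0)$ and, with $G$ standard normal,
\[
\Delta_n(t,z):=\Pr(|X_1|>t\mid Z_1=z)-\Pr(|G|>t)\ge0 .
\]
The densities cross once in $|x|$, so their total variation distance given $z$ is $\sup_t\Delta_n(t,z)$.

\emph{Part (i).} By (\ref{eq:ball}) with $\bar f=\varphi(0)$, we have $\Pr(Q\le tn)\le(3t)^{d/2}$ for large $n$. So $n/Q$ is uniformly integrable. Fix $b>0$ and put $m_n=E\min\{X_1^2,b^2\}$, which is at least $E\min\{G^2,b^2\}$. Then
\[
Q\ge\inf_\gamma\sum_{j\ge2}\int_0^b2t\,1\{|X_j-W_j'\gamma|>t\}\,dt .
\]
The sets $\{(x,w):|x-w'\gamma|>t\}$ form a Vapnik--Chervonenkis class. Their empirical frequencies therefore converge uniformly, at a rate that does not depend on the distribution. By symmetry and unimodality, $\Pr(|X_1-W_1'\gamma|>t)\ge\Pr(|X_1|>t)$. Hence $Q/n\ge m_n-o_p(1)$, and
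\[
1=E[n/Q]\le1/m_n+o(1).
\]
Thus $\limsup_nm_n\le1$, which means
\[
\limsup_n\int_0^b2t\,E\Delta_n(t,Z_1)\,dt\le1-E\min\{G^2,b^2\}.
\]
The left side is non-decreasing in $b$, and the right side tends to zero as $b\to\infty$. So the left side is zero for every $b$. Since $\Delta_n$ is non-negative and $1$-Lipschitz in $t$, we get $E\sup_{t\le b}\Delta_n(t,Z_1)\to0$. For $t\ge b$ we have $\Delta_n(t,z)\le\Delta_n(b,z)+\Pr(|G|>b)$. Letting $b\to\infty$ proves (i).

\emph{Part (ii).} Now $Q=\sum_{j\ge2}X_j^2$, and (\ref{eq:score}) reads
\[
-\frac{f_n'(x)}{xf_n(x)}=nE\left[\frac{1/Q}{1+x^2/Q}\right].
\]
The map $y\mapsto y/(1+x^2y)$ is concave and $E[1/Q]=1/n$, so Jensen's inequality gives the upper bound.

For the lower bound, apply Jensen's inequality under the probability measure with density $n/Q$. The right side is at least $(1+x^2nE[Q^{-2}])^{-1}$. Since $\Delta_n\ge0$, the variable $Q$ is stochastically larger than $\chi^2_{n-1}$. Therefore
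\[
nE[Q^{-2}]\le\frac{n}{(n-3)(n-5)}\le\frac1{n-8}.
\]

Integrating the two bounds gives $f_n=c\,t_ne^{\kappa}$ for a constant $c$, where $0\le\kappa(x)\le2x^4/\{n(n-8)\}$. Then $f_n\ge c\,t_n$ and $c=Ee^{-\kappa(X_1)}$. The total variation distance is at most
\[
1-c\le\frac{2E[X_1^4]}{n(n-8)} .
\]
By the lower bound, $f_n/t_{n-8}$ is non-increasing in $|x|$. So $E[X_1^4]$ is at most the fourth moment of $t_{n-8}$, which is bounded for $n\ge14$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:weights}]
Put $T=\nu_1^2$, $j=(m-1)/2$ and $\psi(t)=nE[(t+\sum_{i\ge2}\nu_i^2)^{-1}]$. The function $\psi$ is strictly decreasing, and $E[T\psi(T)]=1$ by exchangeability. Define $t_0$ by $t_0^j=E[T^{j+1}]/E[T]$. Then
\[
E[T^{j+1}\psi(T)]-t_0^j=E\big[T(T^j-t_0^j)(\psi(T)-\psi(t_0))\big]<0,
\]
where the inequality is strict because $T$ has no atoms. Dividing by $mE[\nu_1^{m-1}]$ gives $\lambda_{m,n}<\lambda_{m,\infty}$.

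For standard normal errors, $\|\nu\|$ is independent of $\nu/\|\nu\|$, and $E\|\nu\|^{m+1}=(n+m-1)E\|\nu\|^{m-1}$. Hence $E[\nu_1^{m+1}/\|\nu\|^2]=E[\nu_1^{m+1}]/(n+m-1)$. Since $\lambda_{m,\infty}=1$ and the weights do not depend on scale, $\lambda_{m,n}=n/(n+m-1)$.
\end{proof}

\end{document}
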